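\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[numbers]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}

\newcommand{\A}{\mathcal{A}}
\newcommand{\C}{\mathcal{C}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\ba}{\boldsymbol{a}}
\newcommand{\br}{\tilde{r}}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\tO}{\tilde{\mathcal{O}}}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator*{\argmax}{argmax}

\title{Linear Bandits with Memory: a Short Proof of the Regret Bound}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In a linear bandit with memory, the last $m$ actions damp or amplify the reward of the next one, according to an exponent $\gamma$.
Clerici, Laforgue, and Cesa-Bianchi showed that OFUL-memory, an optimistic algorithm that plays in blocks, has regret $\tO\big(\sqrt{d}\,(m+1)^{\frac12+\max\{\gamma,0\}}\,T^{3/4}\big)$ over $T$ rounds in dimension $d$.
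Existing analyses introduce Gram matrices that evolve inside a block, and must then compare them with the matrix the algorithm uses.
We give a proof with neither step.
Each block increases the determinant of the algorithm's own Gram matrix by a factor that grows with the regret of the block, and the Cauchy--Schwarz inequality turns this into a quadratic inequality for the total.
One estimate of its solution gives the original theorem, including the high probability version and its constants.
Another gives the $\sqrt{T}$ rate recently obtained by Ann et al.
The only result we cite without proof is Ville's inequality.
\end{abstract}

\section{Introduction}

A listener tires of a genre that is played too often, and this fatigue spreads to similar music.
\citet{clerici2023} capture such effects with \emph{linear bandits with memory}, where the expected reward of action $a_t\in\mathbb{R}^d$ is $\langle a_t,A_{t-1}\theta^*\rangle$, the vector $\theta^*$ is unknown, and the matrix $A_{t-1}$ is a known function of the previous $m$ actions.
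Since good play requires planning, their algorithm OFUL-memory commits to $m+L$ actions at a time and revises its estimate of $\theta^*$ only between blocks.
Their main theorem bounds its regret against the best block and, for a suitable $L$, against the best sequence of $T$ actions.

The difficulty lies in the frozen estimate.
The usual analysis of OFUL \citep{abbasi2011} sums confidence widths with the elliptical potential lemma, which needs the Gram matrix to be updated after every action.
Both analyses of OFUL-memory that we know of \citep{clerici2023,ann2026} therefore define auxiliary matrices that are so updated, apply the lemma to them, and use a separate argument to control the mismatch.

We work with whole blocks, and charge the determinant directly with the regret.
If $V_\tau$ is the Gram matrix after block $\tau$, $\Delta_\tau$ is the regret of that block, and $\beta$ bounds the confidence radii, then
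\[
\frac{\det V_\tau}{\det V_{\tau-1}}\;\ge\;1+\frac{\Delta_\tau^2}{4\beta^2L}\,.
\]
The product of the left-hand sides telescopes, and what remains is an inequality between real numbers.

\paragraph{Contributions.}
\begin{itemize}
\item We prove the main theorem of \citep{clerici2023}, in expectation and with high probability. The estimation step takes four displayed lines and involves no intra-block matrices, clipping, or case analysis. As in \citep{ann2026}, the confidence radius counts observations rather than blocks (Remark~\ref{rmk:radius}).
\item We compare the learner with the optimal sequence directly, without passing through a cyclic policy.
\item We show that the same quadratic inequality contains the sharper bound of \citep{ann2026}. The rates are known; our contribution is the proof.
\end{itemize}

\paragraph{Related works.}
\citet{clerici2023} control the mismatch by an operator norm estimate, which inflates the confidence radius.
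\citet{ann2026} view a block as one combinatorial decision and improve the rate to $\sqrt T$.
They keep the auxiliary matrices and the elliptical potential lemma, and add an eigenvalue telescoping argument from \citep{jin2021}.
\citet{liu2026} reach the minimax rate with a different algorithm, based on Bellman planning and rare switching, so their result does not cover OFUL-memory.

Our tools have precedents.
The determinant potential and the confidence ellipsoid are those of \citep{abbasi2011}.
We validate the ellipsoid by the method of mixtures, as they do, but in its likelihood ratio form (see, e.g., \citep{flynn2023,kirschner2025}).
The inequality $\det(I+M)\ge1+\Tr M$ has been used for batched updates in combinatorial semi-bandits (\citep{qin2014}, corrected in \citep{oetomo2019}) and in episodic control \citep{kakade2020}, where it serves to bound sums of confidence widths.
For semi-bandits, \citet{takemura2021} make the cost of batching additive by treating large and small widths separately.
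We avoid this separation by solving a quadratic inequality in the regret, a device familiar from, e.g., logistic bandits \citep{abeille2021}.

\paragraph{Notation.}
We write $\mathcal{B}_d$ for the Euclidean unit ball of $\mathbb{R}^d$, $\|x\|_V=\sqrt{x^\top Vx}$, $\gamma^+=\max\{\gamma,0\}$, and $R=(m+1)^{\gamma^+}$.
Blocks of actions are in bold, and $\tO$ hides factors logarithmic in $T$ and $R$.

\section{Model}

We recall the setting of \citep{clerici2023}.
The learner knows a horizon $T\ge2$, a memory size $m\ge0$, an exponent $\gamma\in\mathbb{R}$, and an action set $\A\subset\mathcal{B}_d$, taken compact so that all maxima below are attained.
The parameter $\theta^*\in\mathcal{B}_d$ is unknown.
In round $t$ the learner plays $a_t\in\A$ and observes $y_t=r_t+\eta_t$, where
\[
r_t=\langle b_t,\theta^*\rangle\,,\qquad
b_t=A(a_{t-m},\ldots,a_{t-1})\,a_t\,,\qquad
A(a_1,\ldots,a_m)=\Big(I_d+\sum_{s=1}^m a_sa_s^\top\Big)^{\gamma},
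\]
and $a_t=0$ for $t\le0$.
The noise is $1$-sub-Gaussian: given the past and $a_t$, the conditional expectation of $e^{s\eta_t-s^2/2}$ is at most $1$ for every $s\in\mathbb{R}$.
The regret is $\OPT-\sum_{t=1}^T r_t$, where $\OPT$ is the largest value of $\sum_{t=1}^T r_t$ over all sequences in $\A^T$.

The eigenvalues of $I_d+\sum_s a_sa_s^\top$ lie in $[1,m+1]$, so every sequence of actions satisfies
\begin{equation}\label{eq:R}
|r_t|\le\|b_t\|_2\le R\,.
\end{equation}
We use nothing about $A$ except \eqref{eq:R} and the length of its window.

\section{Regret Analysis}

We reduce the regret against $\OPT$ to the regret against the best block (Proposition~\ref{prop:approx}), and then bound the latter whenever the confidence sets are valid (Proposition~\ref{prop:est}).
Both steps are deterministic and are proved in this section.
The appendix contains the standard verification of the confidence sets and the substitution of the parameters.

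Fix $L\ge1$ and divide time into $N=T/(m+L)$ blocks of $m+L$ rounds.
Like \citep{clerici2023}, we take $N$ to be an integer.
(Otherwise the leftover rounds cost at most $2R(m+L)$, which changes none of the rates.)
Let $S_\tau$ be the set of the last $L$ rounds of block $\tau$.

\subsection{Approximation}

The \emph{proxy reward} of $\ba=(a_1,\ldots,a_{m+L})$ under a parameter $\theta$ is
\[
\br(\ba,\theta)=\sum_{i=m+1}^{m+L}\big\langle A(a_{i-m},\ldots,a_{i-1})\,a_i,\,\theta\big\rangle\,.
\]
Write $\br(\ba)=\br(\ba,\theta^*)$, and let $\tilde{\ba}$ maximize $\br$ over the playable blocks $\A^{m+L}$.
The memory of a round in $S_\tau$ lies within block $\tau$.
Hence, if $\ba_\tau$ is played in that block, then $\br(\ba_\tau,\theta)=\sum_{t\in S_\tau}\langle b_t,\theta\rangle$, whatever was played before.
Define
\[
\Delta_\tau=\br(\tilde{\ba})-\br(\ba_\tau)\,,\qquad D=\sum_{\tau=1}^N\Delta_\tau\,.
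\]
By \eqref{eq:R}, we have $0\le\Delta_\tau\le2LR$ and $D\le2RT$.

\begin{proposition}\label{prop:approx}
Every sequence of actions satisfies $\OPT-\sum_{t=1}^T r_t\le D+2mRN$.
\end{proposition}

\begin{proof}
Cut an optimal sequence into the same $N$ blocks.
On $S_\tau$ it earns the proxy reward of its own block, which is at most $\br(\tilde{\ba})$, while the learner earns $\br(\ba_\tau)$.
In each of the other $mN$ rounds, the two rewards differ by at most $2R$.
\end{proof}

\subsection{Estimation}

\paragraph{The algorithm.}
Fix $\lambda\ge1$ and $\delta\in(0,1)$.
After $\tau\ge0$ blocks, OFUL-memory forms the ridge loss and the Gram matrix
\[
F_\tau(\theta)=\lambda\|\theta\|_2^2+\sum_{t\in S_1\cup\dots\cup S_\tau}\big(y_t-\langle b_t,\theta\rangle\big)^2,
\qquad
V_\tau=\lambda I_d+\sum_{t\in S_1\cup\dots\cup S_\tau}b_tb_t^\top\,.
\]
Since $\Tr V_\tau\le d\lambda+\tau LR^2$, the AM--GM inequality for the eigenvalues gives
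\begin{equation}\label{eq:Gamma}
\ln\det(V_\tau/\lambda)\le\Gamma_\tau:=d\ln\Big(1+\frac{\tau LR^2}{d\lambda}\Big)\,.
\end{equation}
With $\hat\theta_\tau$ the minimizer of $F_\tau$, the confidence set is
\begin{equation}\label{eq:beta}
\C_\tau=\big\{\theta:\|\theta-\hat\theta_\tau\|_{V_\tau}\le\beta_\tau\big\}\,,
\qquad
\beta_\tau=\sqrt\lambda+\sqrt{2\ln(1/\delta)+\Gamma_\tau}\,.
\end{equation}
In block $\tau$ the algorithm plays $\ba_\tau$, where
\begin{equation}\label{eq:rule}
(\ba_\tau,\tilde\theta_\tau)\in\argmax_{\ba\in\A^{m+L},\ \theta\in\C_{\tau-1}}\br(\ba,\theta)\,.
\end{equation}
The next lemma is due to \citet{abbasi2011}; a short proof is in Appendix~\ref{apx:conf}.

\begin{lemma}\label{lem:conf}
With probability at least $1-\delta$, we have $\theta^*\in\C_\tau$ for all $0\le\tau\le N$.
\end{lemma}

\paragraph{A quadratic inequality.}
Let $\beta=\beta_N$ and $\Gamma=\Gamma_N$.
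The following proposition is the core of the proof.

\begin{proposition}\label{prop:est}
On the event of Lemma~\ref{lem:conf}, we have $D^2\le\Gamma\,\big(4\beta^2T+2LR\,D\big)$.
\end{proposition}

\begin{proof}
Fix $\tau$, and let $u_t=V_{\tau-1}^{-1/2}b_t$ and $M=\sum_{t\in S_\tau}u_tu_t^\top$.
The pair $(\tilde{\ba},\theta^*)$ is feasible in \eqref{eq:rule}, so $\br(\tilde{\ba})\le\br(\ba_\tau,\tilde\theta_\tau)$.
Both $\tilde\theta_\tau$ and $\theta^*$ lie in $\C_{\tau-1}$, so $\|\tilde\theta_\tau-\theta^*\|_{V_{\tau-1}}\le2\beta$.
By Cauchy--Schwarz,
\begin{equation}\label{eq:optimism}
0\le\Delta_\tau\le\sum_{t\in S_\tau}\langle b_t,\tilde\theta_\tau-\theta^*\rangle\le2\beta\sum_{t\in S_\tau}\|u_t\|_2\le2\beta\sqrt{L\Tr M}\,.
\end{equation}
Now $V_\tau=V_{\tau-1}^{1/2}(I_d+M)V_{\tau-1}^{1/2}$, and the eigenvalues $\mu_j\ge0$ of $M$ satisfy $\prod_j(1+\mu_j)\ge1+\sum_j\mu_j$.
Thus, with $c=4\beta^2L$,
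\[
\frac{\det V_\tau}{\det V_{\tau-1}}=\det(I_d+M)\ge1+\Tr M\ge1+\frac{\Delta_\tau^2}{c}\,.
\]
Take logarithms and sum over $\tau$.
From $z/(1+z)\le\ln(1+z)$ and \eqref{eq:Gamma} we get
\[
\sum_{\tau=1}^N\frac{\Delta_\tau^2}{c+\Delta_\tau^2}\le\ln\frac{\det V_N}{\det V_0}\le\Gamma\,.
\]
Finally, by Cauchy--Schwarz, $LN\le T$, and $\Delta_\tau^2\le2LR\,\Delta_\tau$,
\[
D^2\le\bigg(\sum_{\tau=1}^N\frac{\Delta_\tau^2}{c+\Delta_\tau^2}\bigg)\sum_{\tau=1}^N\big(c+\Delta_\tau^2\big)\le\Gamma\,\big(4\beta^2T+2LR\,D\big)\,.\qedhere
\]
\end{proof}

Inserting the trivial bound $D\le2RT$ on the right-hand side yields
\begin{equation}\label{eq:crude}
D\le2\sqrt{\Gamma\,T\,(\beta^2+LR^2)}\,.
\end{equation}
For $\lambda\le d$ and $\delta=1/T$, both $\Gamma$ and $\beta^2$ are $\tO(d)$, so $D=\tO\big(dR\sqrt{LT}\big)$.
This is more than is needed for the main theorem of \citep{clerici2023}, which we now state.
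Appendix~\ref{apx:thm} carries out the substitution.

\begin{theorem}[{\citep[Theorem~1]{clerici2023}}]\label{thm:main}
Let $\lambda\in[1,d]$ and $\delta=1/T$.
For every $L\ge1$, the blocks \eqref{eq:rule} satisfy
\[
\E\bigg[\sum_{\tau=1}^{T/(m+L)}\br(\tilde{\ba})-\br(\ba_\tau)\bigg]=\tO\Big(dL\,(m+1)^{\gamma^+}\sqrt T\Big)\,.
\]
If $m\ge1$, $T\ge d^2m^2+1$, and $L=\big\lceil\sqrt{m/d}\;T^{1/4}\big\rceil-m$, then
\[
\OPT-\E\bigg[\sum_{t=1}^Tr_t\bigg]=\tO\Big(\sqrt d\,(m+1)^{\frac12+\gamma^+}\,T^{3/4}\Big)\,.
\]
If $m=0$ and $L=1$, the expected regret is $\tO(d\sqrt T)$.
\end{theorem}

One may also solve the quadratic inequality.
For $p,q\ge0$, the inequality $D^2\le p+qD$ implies $D\le\sqrt p+q$, so
\begin{equation}\label{eq:sharp}
D\le2\beta\sqrt{\Gamma T}+2LR\,\Gamma\,.
\end{equation}
The block length now enters additively, and longer blocks give the rate that \citet[Theorem~1]{ann2026} proved for $\lambda=\max\{d,R^2\}$.

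\begin{corollary}\label{cor:sqrt}
Let $1\le\lambda\le\max\{d,R^2\}$ and $\delta=1/T$.
If $m\ge1$, $T>md$, and $L=\big\lceil\sqrt{mT/d}\,\big\rceil-m$, then
\[
\OPT-\E\bigg[\sum_{t=1}^Tr_t\bigg]=\tO\Big(d\sqrt T+(m+1)^{\gamma^+}\sqrt{mdT}\Big)\,.
\]
\end{corollary}

\begin{remark}[The over-optimistic variant]
The algorithm \textnormal{\texttt{O3M}} of \citep{clerici2023} selects a separate parameter in $\C_{\tau-1}$ for each round of $S_\tau$.
Inequality \eqref{eq:optimism} bounds the terms one at a time, so it still holds, and all our bounds apply to \textnormal{\texttt{O3M}}.
\end{remark}

\begin{remark}[On the confidence radius]\label{rmk:radius}
The radius printed in the preprint \citep{clerici2023} has $\tau$ where \eqref{eq:Gamma} has $\tau L$.
We regard this as a slip: that radius is justified by \citep[Theorem~2]{abbasi2011}, which requires the number of observations, namely $\tau L$.
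Accordingly, \citep{ann2026} uses $\tau(m+L)$.
To obtain \eqref{eq:crude} and \eqref{eq:sharp} we only need the radii to be at least those of \eqref{eq:beta}, with $\beta$ any upper bound on them.
Theorem~\ref{thm:main} therefore holds for all such radii of order $\tO(\sqrt d)$.
These include the formula of \citep{ann2026}, and the printed formula of \citep{clerici2023} evaluated at confidence level $L^{-d/2}/T$.
For $L>1$, neither our proof nor the original one covers the printed formula at level $1/T$.
\end{remark}

\section{Conclusions and open problems}

For $m=0$ and $L=1$, Theorem~\ref{thm:main} is the regret bound of OFUL, so any proof of it must contain an analysis of OFUL.
The argument above shows how little has to be added: a comparison of two sequences block by block, one Cauchy--Schwarz step within each block, and $\det(I+M)\ge1+\Tr M$.
We do not know whether the analyses for generalized linear rewards \citep{ann2026,liu2026}, where the relevant Gram matrix depends on the unknown parameter, can be shortened in the same way.

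\appendix
\section{Technical Proofs}

\subsection{Proof of Lemma~\ref{lem:conf}}\label{apx:conf}

We use Ville's inequality \citep[Theorem~3.9]{lattimore2020}: a nonnegative supermartingale $(Z_\tau)$ started at a constant $Z_0>0$ satisfies $\mathbb{P}(\sup_\tau Z_\tau\ge Z_0/\delta)\le\delta$.

\begin{proof}
Since $F_\tau(\theta)=F_\tau(\hat\theta_\tau)+\|\theta-\hat\theta_\tau\|_{V_\tau}^2$, a Gaussian integral gives
\[
Z_\tau:=\Big(\frac{\lambda}{2\pi}\Big)^{d/2}\int_{\mathbb{R}^d}e^{(F_\tau(\theta^*)-F_\tau(\theta))/2}\,d\theta
=\frac{\exp\big(\frac12\|\theta^*-\hat\theta_\tau\|_{V_\tau}^2\big)}{\sqrt{\det(V_\tau/\lambda)}}\,.
\]
Adding round $t$ to the loss multiplies the integrand by $e^{s\eta_t-s^2/2}$, where $s=\langle b_t,\theta-\theta^*\rangle$ is determined by the past and $a_t$.
This factor has conditional expectation at most $1$.
Exchanging expectation and integral, $(Z_\tau)$ is a nonnegative supermartingale, and $Z_0=e^{\lambda\|\theta^*\|_2^2/2}\le e^{\lambda/2}$.
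By Ville's inequality and \eqref{eq:Gamma}, with probability at least $1-\delta$ we have, for all $\tau$,
\[
\|\theta^*-\hat\theta_\tau\|_{V_\tau}^2\le\lambda+2\ln(1/\delta)+\Gamma_\tau\le\beta_\tau^2\,.\qedhere
\]
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}\label{apx:thm}

We first give a high probability statement, in terms of the quantities that appear in \citep[Theorem~2]{clerici2023}:
\[
\ell=\ln\Big(1+\frac{TR^2}{d\lambda}\Big)\,,\qquad
B=\sqrt\lambda+\sqrt{\ln\frac1\delta+d\ln\Big(1+\frac{NR^2}{d\lambda}\Big)}\,.
\]
It implies that theorem: the first bound has $\sqrt L$ in place of $L$, and the second is at most half of the original.

\begin{theorem}\label{thm:hp}
Let $\lambda\ge1$ and $\delta\in(0,1)$.
With probability at least $1-\delta$,
\[
D\le4\sqrt L\,RB\sqrt{Td\,\ell}\,.
\]
If $m\ge1$, $T\ge d^2m^2+1$, and $L=\big\lceil\sqrt{m/d}\;T^{1/4}\big\rceil-m$, then on the same event
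\[
\OPT-\sum_{t=1}^Tr_t\le2R\sqrt{md}\;T^{3/4}\Big(1+2B\sqrt{\ell/d}\Big)\,.
\]
\end{theorem}

\begin{proof}
Work on the event of Lemma~\ref{lem:conf}.
We have $\Gamma\le d\ell$, and $\ln(1+Lz)\le L\ln(1+z)$ gives $\beta^2\le2LB^2$.
As $B,R\ge1$, it follows that $\beta^2+LR^2\le3LR^2B^2$, and \eqref{eq:crude} yields the first bound.

For the second, let $x=\sqrt{m/d}\;T^{1/4}$.
The assumptions give $x>m\ge1$, hence $1\le L\le x\le m+L$.
By Proposition~\ref{prop:approx}, the regret is at most $4xRB\sqrt{Td\,\ell}+2mRT/x$, which is the stated quantity.
\end{proof}

To deduce Theorem~\ref{thm:main}, take $\lambda\in[1,d]$ and $\delta=1/T$, so that $B=\tO(\sqrt d)$.
Both $D$ and the regret are always at most $2RT$, so the failure event adds at most $2R$ to their expectations.
This gives the first two claims.
For $m=0$ and $L=1$ we have $R=1$, and the regret is at most $D$ by Proposition~\ref{prop:approx}, which gives the third.
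\qed

\subsection{Proof of Corollary~\ref{cor:sqrt}}

Let $x=\sqrt{mT/d}$.
Again $x>m\ge1$, so $1\le L\le x\le m+L$.
By Proposition~\ref{prop:approx} and \eqref{eq:sharp}, and counting $2R$ for the failure event, the expected regret is at most
\[
2\beta\sqrt{\Gamma T}+2xR\,\Gamma+\frac{2mRT}{x}+2R\,.
\]
Here $\Gamma=\tO(d)$ and $\beta=\tO(\sqrt d+R)$.
The first term is therefore $\tO(d\sqrt T+R\sqrt{dT})$, and the others are $\tO(R\sqrt{mdT})$.
\qed

\end{document}
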